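# The Complexity of Meaningful Mixed Nash Stability in Coalition Formation by Selfish Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** When selfish agents form coalitions by independently choosing among interchangeable rooms, uniformly random choice is always Nash stable, whatever their preferences. Work on decentralized learning of coalition structures therefore seeks *meaningful* stable strategies. We study the weakest form of this goal: finding *any* Nash stable mixed strategy other than the uniform one. In additively separable hedonic games with symmetric preferences, such a strategy always exists. We prove that computing one is CLS-hard, even with full knowledge of the preferences. This holds with one room per agent, and also with any fixed number of rooms from two upward. When the valuation matrix has an odd number of positive eigenvalues, the problem is CLS-complete. Thus, unless all of CLS is tractable, no efficient algorithm or learner can be guaranteed to reach an exactly stable strategy other than the one that ignores all preferences.

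## 1 Introduction

Participants in a workshop split into discussion groups by walking into identical rooms. Each cares only about who else is in her room. If everyone else chooses at random, she can do no better than to choose at random too. The outcome is stable, but it reflects nobody's wishes.

Cohen and Agmon (2026) use this model to study decentralized learning in *additively separable hedonic games* (ASHGs) with symmetric preferences. Computing a Nash stable partition in these games is PLS-complete (Gairing and Savani 2019), which makes mixed strategies an attractive relaxation. As their Remark 1 observes, however, the uniform strategy is exactly stable, and their stated aim is to learn meaningful stable strategies instead. Nash regret cannot certify this aim, because agents who always play uniformly incur none.

We ask whether the aim can be met efficiently. Any definition of "meaningful" must exclude the uniform strategy. We exclude nothing else, so our lower bound applies to all such definitions.

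**Our Contributions.** We prove that finding a non-uniform Nash stable strategy in a symmetric ASHG is CLS-hard (Theorem 5.1). We give a matching upper bound under a sign condition on the determinant of the valuation matrix $W$ (Theorem 6.1). The same condition guarantees existence for asymmetric preferences. Without the condition, we place the symmetric problem between CLS and PLS but do not determine its exact class. Table 1 summarizes the picture.

*Table 1. Nash stability in symmetric ASHGs.*

| Solution sought | Complexity | Source |
|---|---|---|
| Any mixed strategy | Trivial | Cohen and Agmon (2026) |
| A partition | PLS-complete | Gairing and Savani (2019) |
| Any non-uniform mixed strategy | CLS-hard, in PLS | Theorem 5.1 |
| The same, when $\det(-W)\le0$ | CLS-complete | Theorem 6.1 |

The main difficulty is that no agent can be pinned down. Agents introduced to serve as constants may themselves randomize uniformly, and then they exert no influence. Gadgets added to repair this bring unwanted equilibria of their own. We resolve the circularity with two gadgets, each of which solves a hard problem whenever the rooms look different to it. The unwanted equilibria of the first activate the second. The second borrows its nonconcavity from a component that activates the first.

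## 2 Related Work

Hedonic games go back to Drèze and Greenberg (1980). Bogomolnaia and Jackson (2002) showed that symmetric ASHGs have Nash stable partitions. Cohen (2026) and Cohen and Agmon (2026) learn approximately stable strategies from offline and online data, respectively. We instead examine the computational cost of their solution concept.

Mixed equilibria of succinct potential games lie in CLS (Daskalakis and Papadimitriou 2011), which equals $\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al. 2022) and is intractable under cryptographic assumptions (Hubáček and Yogev 2020). Completeness is known for congestion games (Babichenko and Rubinstein 2021) and for stationary points of quadratic programs (Fearnley et al. 2024).

Closest to us, Anagnostides, Panageas, and Yan (2026) reduce from quadratic programs to study equilibria of network congestion and coordination games. They pair the program with a discrete objective whose local optima also solve it, and we borrow this idea in Section 5. In our games an equilibrium is known in advance, so hardness of finding an arbitrary equilibrium cannot transfer. Deciding whether a second equilibrium exists is NP-hard in general games (Gilboa and Zemel 1989), but here one always exists.

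Our gadgets use the folding approximation of squares (Ben-Tal and Nemirovski 2001; Yarotsky 2017). The relation between the two gadgets follows the duality of Toland (1978).

## 3 Preliminaries

An ASHG with $n$ agents is a rational matrix $W=(d_{i,j})$ with zero diagonal, where $d_{i,j}$ is agent $i$'s valuation of $j$. It is *symmetric* if $W=W^\top$. Positive scaling preserves stability, so valuations can be normalized to $[-1,1]$.

There are $k\ge2$ candidate coalitions, or *rooms*. Our results hold both for $k=n$, as in Cohen and Agmon (2026), and for every fixed $k$. A **joint mixed strategy** $\varphi$ gives each agent $i$ a distribution $\varphi_i$ over $[k]$. We write $\varphi(r)=(\varphi_i(r))_i$ for the *column* of room $r$. Agent $i$'s expected utility in that room is $(W\varphi(r))_i$.

The strategy is **Nash stable** (NS) if every agent uses only rooms that maximize her utility. It is $\varepsilon$-NS if no deviation gains more than $\varepsilon$. It is **uniform** if all its entries equal $1/k$.

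**Remark 1 (The uniform strategy is the worst equilibrium).** The average of $(W\varphi(r))_i$ over the rooms is agent $i$'s utility under the uniform strategy. Hence every NS strategy gives every agent at least that much. Equality holds for all agents only if all vectors $W\varphi(r)$ coincide. For nonsingular $W$, the non-uniform NS strategies are therefore exactly the NS strategies that Pareto dominate the uniform one.

### 3.1 Stable Strategies as Stationary Points

A *program* consists of a nonempty rational polytope $Z$ and a rational quadratic function $F$. A point $z$ is **$\gamma$-stationary** if it violates each constraint by at most $\gamma$ and

$$\langle\nabla F(z),z'-z\rangle\le\gamma\qquad\text{for all }z'\in Z.\tag{1}$$

It is *stationary* if this holds with $\gamma=0$. By *comparing with* $z'$ we mean applying (1).

For symmetric $W$, the NS strategies are the stationary points of the potential $\frac12\sum_r\varphi(r)^\top W\varphi(r)$. We also consider this program for symmetric matrices with a nonzero diagonal.

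We use two published results. Computing a stationary point of a quadratic function on a cube is CLS-complete (Fearnley et al. 2024). Computing a cut of a positively weighted graph that no single vertex move improves is PLS-complete (Schäffer and Yannakakis 1991). The next lemma is standard and is proved in Appendix A.

**Lemma 3.1.** *There is $\Gamma=2^{\mathrm{poly}(\ell)}$ such that the following holds for every program of encoding length at most $\ell$.*

*(a) Given a $\gamma$-stationary point with $\gamma\le1/\Gamma$, a stationary point within distance $\Gamma\sqrt\gamma$ can be computed in polynomial time.*

*(b) For rational $0<\tau\le1/\Gamma$, the objective $F+\tau\|z\|_2^2$ has finitely many stationary points. They are rational, with length polynomial in $\ell$ and the length of $\tau$.*

For a family of vectors of polynomial encoding length, take $\lambda=(Q,Q^2,\dots)$ with a large enough $Q=2^{\mathrm{poly}}$. Then $|\langle\lambda,x-x'\rangle|\ge2$ for any distinct members $x,x'$. We say that $\lambda$ **separates** the family.

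**Lemma 3.2 (Cloning).** *Given a symmetric matrix $G$ with positive diagonal, one can build a symmetric ASHG with two clones per index such that, in every NS strategy, the clones agree and their common strategies are stationary for $G$.*

*Proof.* Clones of $i\ne j$ value each other at $G_{ij}$, and the two clones of $i$ value each other at $2G_{ii}$. If the clones play $\varphi_i\pm\delta_i$, the potential is
$$2\sum_r\varphi(r)^\top G\varphi(r)-2\sum_iG_{ii}\|\delta_i\|_2^2.$$
Comparing with $(\varphi,0)$ gives $\delta=0$. Comparing with $(\varphi',0)$ gives stationarity for $G$. $\square$

Our reduction chooses a fixed number of parameters in order, each sufficiently small or large given its predecessors. Every threshold comes from coefficient bounds, Lemma 3.1, or Hoffman's bound (Appendix A). All parameters can thus be computed in polynomial time.

## 4 Solving a Quadratic Program in Interchangeable Rooms

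Fix a quadratic function $q$ on $B^+=[-1,1]^m$, scaled so that its coefficients have total absolute value at most $1/4$.

We would like one room to find a stationary point of $q$. Since each agent's probabilities sum to one, the rooms are coupled by unknown Lagrange multipliers, or *prices*, which distort $q$. Our gadgets therefore divide the rooms into two classes. One class optimizes $q$. The other has a flat objective on a larger cube, which drives the prices to zero.

### 4.1 The Polyhedral Approximation Step

Let $B^-=[-2,2]^m$, $q^+=q$, $q^-=0$ and $h^\pm(x)=\frac12\|x\|_2^2-q^\pm(x)$. We define two pairs of convex functions:

$$\text{closed: }\ g^\pm(y)=\min_x\big[h^\pm(x)+2\|y-x\|_1\big],\qquad\text{open: }\ g^\pm(y)=\max_{\xi\in B^\pm}\big[\langle\xi,y\rangle-h^\pm(\xi)\big].$$

By conjugate duality, each of the four has the form
$$\min_x\big[c(x)+\beta\|y-x\|_1\big]=\max_{\|p\|_\infty\le\beta}\big[\langle p,y\rangle-c^*(p)\big].$$
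Here $\beta\in\{1,2\}$, and $c$ is a quadratic whose Hessian has eigenvalues in $[1/2,2]$. Thus $\nabla g^\pm$ is 2-Lipschitz and $\|\nabla g^\pm\|_\infty\le2$. In the closed case, $\nabla g^\pm=\nabla h^\pm$ on $B^\pm$. In the open case, $\nabla g^\pm(y)$ is the maximizing $\xi$.

**Lemma 4.1.** *For each such $g$ and each $\varepsilon>0$, one can compute a maximum of linear forms $L(s,y,v)=\max_iL_i(s,y,v)$ and a constant $c_0$ such that $L\ge\|v\|_\infty$ and*
$$\big|\min_vL(1,y,v)-g(y)-c_0\big|\le\varepsilon^2\qquad\text{for all }y.$$
*The time is polynomial in the length of $q$ and $\log(1/\varepsilon)$.*

The proof is in Appendix B. We write $L^\pm$ for the function obtained from $g^\pm$.

### 4.2 The Two Gadgets

A gadget acts on a set of rooms $R\subseteq[k]$ and receives a **field** $f\in\mathbb R^R$. Each room has a **core** $y_r\in\mathbb R^m$. For each sign, it also has a **selector** $\sigma_r^\pm\ge0$ and auxiliary variables $v_r^\pm,t_r^\pm$. The constraints are

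$$t_r^\pm\ge L^\pm(\omega\sigma_r^\pm,y_r,v_r^\pm),\qquad\sum_{r\in R}(y_r,\sigma_r^\pm,v_r^\pm,t_r^\pm)=(0,1,0,\bar t).\tag{2}$$

The objective is $\frac12\sum_r\|y_r\|_2^2+\omega S$, where

$$S=D\sum_rf_r(\sigma_r^+-\sigma_r^-)-\sum_{r,\pm}\Big[\sigma_r^\pm t_r^\pm+K(\sigma_r^\pm)^2+\frac{(t_r^\pm)^2+\|v_r^\pm\|_2^2}{K}\Big].\tag{3}$$

The bracket is a positive definite quadratic form.

- The **closed gadget** uses the closed functions, has $\omega=1$, and adds the *walls* $\|y_r\|_\infty\le\sigma_r^++2\sigma_r^-$.
- The **open gadget** uses the open functions, allows any $\omega\in(0,1]$, and has no walls.

A point **reveals a solution** if some room has $\sigma_r^+\ge1/(4k)$ and $y_r/(\omega\sigma_r^+)$ is $\mathrm{poly}(m,k)\varepsilon$-stationary for $q$ on $B^+$.

### 4.3 Analysis of the Gadgets

**Theorem 4.1.** *Let $\varepsilon\le1/\mathrm{poly}(m,k)$. There are $\bar t,K,D$, independent of $R$, $f$ and $\omega$, with the following property. If $\max f-\min f\ge1$, then every stationary point of either gadget with $\max_r\|y_r\|_\infty\le3$ reveals a solution.*

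*Proof.* Let $M\ge1$ be three times the largest $\ell_1$-norm of the coefficients of a form $L_i$. Then $L^\pm(\omega\sigma_r^\pm,y_r,0)\le M$. Fix $0<\nu\le\varepsilon/(2M)$, small enough for Step 3. We choose $\bar t\ge2kM$, then $K\ge2\bar t$, then $D$.

*Step 1: the selectors separate.* Let $R^+$ contain the rooms whose field is at least $(\max f+\min f)/2$, and let $R^-$ contain the rest.

Compare with the following feasible point. It puts all of $\sigma^+$ in a room of maximum field and all of $\sigma^-$ in a room of minimum field. It has $v=0$ and $t_r^\pm=\bar t/|R|$. Its core is zero in the closed case and unchanged in the open case.

After dividing (1) by $\omega$, the field term contributes at least $D/2$ times the *misplaced mass*
$$\sum_{r\in R^-}\sigma_r^++\sum_{r\in R^+}\sigma_r^-.$$
All other terms are bounded independently of $D$, $f$ and $\omega$. A large $D$ thus makes the misplaced mass as small as we wish, and in particular at most $\nu$.

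*Step 2: the auxiliary prices are small.* Hold the selectors fixed and omit the sign. Let $\omega\pi_{r,i}\ge0$ be the multiplier of $t_r\ge L_i$, and set
$$\pi_r=\sum_i\pi_{r,i},\qquad p_r=\sum_i\pi_{r,i}\nabla_yL_i,\qquad w_r=\sum_i\pi_{r,i}\nabla_vL_i.$$
Stationarity in $t$ and $v$ gives prices $\alpha$ and $\alpha'$, common to all rooms, with

$$\pi_r=\sigma_r+2t_r/K-\alpha,\qquad w_r=-2v_r/K-\alpha'.\tag{4}$$

Note that $\|v_r\|_\infty\le t_r\le\bar t$. Take a room $r_0$ in which this selector is misplaced. Since $\pi_{r_0}\ge0$, we have $\alpha\le\sigma_{r_0}+2\bar t/K$.

For a lower bound, complementary slackness gives
$$\pi_rt_r-\langle w_r,v_r\rangle=\sum_i\pi_{r,i}L_i(\omega\sigma_r,y_r,0)\le M\pi_r.$$
By (4) and $\sum_rv_r=0$, we have $\sum_r\langle w_r,v_r\rangle\le0$. If $\alpha<0$, then $\pi_r\ge|\alpha|$ in every room, and summing yields $|\alpha|\bar t\le M(2+k|\alpha|)$. Hence $\alpha\ge-4M/\bar t$.

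Finally, $\|w_{r_0}\|_1\le M\pi_{r_0}$ and $w_r=w_{r_0}+2(v_{r_0}-v_r)/K$. Choosing $\bar t,K,D$ large in this order ensures

$$|\pi_r-\sigma_r|\le\nu,\qquad\|w_r\|_1\le\nu\qquad\text{for all }r.\tag{5}$$

*Step 3: the force on the core.* Write $\mathcal N$ for a normal cone. Stationarity in $y$ gives a common price $u$ such that

$$\text{closed: }\ y_r-p_r^+-p_r^-+u\in\mathcal N_{\rm walls}(y_r),\qquad\text{open: }\ y_r/\omega=p_r^++p_r^-+u.\tag{6}$$

We have $\|p_r^\pm\|_\infty\le2M$ and $\sum_ry_r=0$, so $\|y_r\|_\infty\le8M\omega$ in the open case. The walls give the same bound in the closed case.

Let $\approx$ denote equality up to $\mathrm{poly}(m,k)\varepsilon$. We claim that

$$p_r\approx\sigma_r\nabla g\big(y_r/(\omega\sigma_r)\big),\tag{7}$$

where the right side is zero if $\sigma_r=0$. If $\sigma_r<\varepsilon/M$, both sides have entries of size at most $2\varepsilon$.

Otherwise, put $(\tilde y,\tilde v)=(y_r,v_r)/(\omega\sigma_r)$ and $\hat g(y)=\min_vL(1,y,v)$. By homogeneity, $(p_r,w_r)/\pi_r$ is a subgradient of $L(1,\cdot,\cdot)$ at $(\tilde y,\tilde v)$. By (5), $\|w_r/\pi_r\|_1\le\zeta:=2M\nu/\varepsilon$. Since $L\ge\|v\|_\infty$, the subgradient inequality gives
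$$(1+\zeta)\hat g(y')\ge(1-\zeta)\hat g(\tilde y)+\langle p_r/\pi_r,\,y'-\tilde y\rangle.$$

As $\|\tilde y\|_\infty\le8M^2/\varepsilon$, the values of $\hat g$ near $\tilde y$ are bounded independently of $\nu$. For small $\nu$ and $\|y'-\tilde y\|_2=\varepsilon$, we obtain
$$\langle p_r/\pi_r,y'-\tilde y\rangle\le g(y')-g(\tilde y)+3\varepsilon^2\le\langle\nabla g(\tilde y),y'-\tilde y\rangle+4\varepsilon^2.$$
Hence $\|p_r/\pi_r-\nabla g(\tilde y)\|_2\le4\varepsilon$. With (5), this proves (7).

*Step 4: the core price is small.* For $r\in R^\pm$, write $\sigma_r=\sigma_r^\pm$. The other selector is at most $\nu$, so its force is $\approx0$. Set $\xi_r=0$ if $\sigma_r=0$. Otherwise define $\xi_r\in B^\pm$ as follows.

- In the closed case, it is the image of $y_r$ when the cube bounded by the walls is rescaled to $B^\pm$. Then $y_r\approx\sigma_r\xi_r$, and (7) gives $p_r^\pm\approx\sigma_r(\xi_r-\nabla q^\pm(\xi_r))$.
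- In the open case, it is $\nabla g^\pm(y_r/(\omega\sigma_r))$. Then $p_r^\pm\approx\sigma_r\xi_r$, and optimality of $\xi_r$ gives $y_r/\omega-\sigma_r(\xi_r-\nabla q^\pm(\xi_r))\in\mathcal N_{B^\pm}(\xi_r)$.

In both cases, (6) shows that every room with $\sigma_r>0$ satisfies

$$u+\sigma_r\nabla q^\pm(\xi_r)\approx\text{ a vector in }\mathcal N_{B^\pm}(\xi_r).\tag{8}$$

Moreover, every room satisfies $y_r/\omega\approx\sigma_r\xi_r+\kappa u$, where $\kappa=0$ in the closed case and $\kappa=1$ in the open case. Summing gives $\sum_r\sigma_r\xi_r\approx-\kappa|R|u$. For some $e=\mathrm{poly}(m,k)\varepsilon$, therefore,
$$\sum_r\sigma_r\langle u,\xi_r\rangle\le e\|u\|_1.$$

On $R^-$, condition (8) gives $\langle u,\xi_r\rangle\ge2\|u\|_1-e$ whenever $\sigma_r>0$. On $R^+$, we have $\langle u,\xi_r\rangle\ge-\|u\|_1$. Each class has total mass in $[1-\nu,1]$. Thus $(1-2\nu-e)\|u\|_1\le e$, which means $u\approx0$.

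Some room of $R^+$ has $\sigma_r\ge1/(2k)$. There $y_r/(\omega\sigma_r)\approx\xi_r$, and (8) makes this point $\mathrm{poly}(m,k)\varepsilon$-stationary for $q$. $\square$

## 5 Hardness of Non-Uniform Stability

We now build a game from $q$. An outer game solves $q$ whenever its agents effectively form a partition (Section 5.1). Each outer agent carries a module that handles all remaining cases (Section 5.2). We then turn the modules into agents (Section 5.3).

### 5.1 The Outer Game

Since $\mathrm{CLS}\subseteq\mathrm{PLS}$, we can compute a graph with positive integer weights $w_{ij}$ whose locally maximal cuts yield stationary points of $q$. We may assume that every weighted degree $\deg_i$ is odd. To arrange this, double all weights and attach a pendant edge of weight one to each vertex.

The outer agents are the vertices and two *anchors*. Define a symmetric matrix $O$ as follows.

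- Two vertices have entry $-2w_{ij}$.
- Vertex $i$ and either anchor have entry $\deg_i$.
- The two anchors have entry $-1-\sum_i\deg_i$.
- Each diagonal entry is $\tau\in(0,1/k)$, small enough for Lemma 3.1(b).

We denote outer strategies by $b$. There is $\eta=2^{-\mathrm{poly}}$ such that every positive entry of every stationary $b$ is at least $\eta$. An agent is **split** if her support contains two rooms with different columns.

**Lemma 5.1.** *If a stationary $b$ is non-uniform and has no split agent, then the anchors have disjoint supports, every vertex plays the strategy of an anchor, and the resulting cut is locally maximal.*

*Proof.* Group the rooms into classes with equal columns. There are at least two classes, and each agent is uniform on one. Her utility in a class is the sum of her entries for its members, divided by its number of rooms.

If the anchors shared a class, each would have negative utility there and nonnegative utility elsewhere. So they occupy different classes, whose vertex sets we call $C_1$ and $C_2$.

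For a vertex $i$, the numbers $\deg_i-2\sum_{j\in C_1}w_{ij}$ and $\deg_i-2\sum_{j\in C_2}w_{ij}$ are odd and have a nonnegative sum. One of the two classes therefore offers her at least $1/k$, whereas any other class offers at most $\tau$. Hence $C_1\cup C_2$ contains every vertex, and the two numbers sum to zero. The one for her own class must be positive, which is local maximality. $\square$

### 5.2 The Module

In room $r$, the module of outer agent $j$ has variables $z_r=(a_r,z_r^c,z_r^o)$. Here $a_r\in\mathbb R^{m+1}$, the vector $z^c$ contains the variables of a closed gadget, and $z^o$ contains those of an open gadget except for its core.

Let $\Delta_r=\sigma_r^+-\sigma_r^-$ refer to the closed gadget. Let $J=\mathrm{diag}(\chi,1,\dots,1)$, where the sign $\chi=\pm1$ is arbitrary until Section 6. Define
$$\hat a_r=a_r+\mu D\Delta_rJ\lambda^a.$$
The last $m$ coordinates of $\hat a_r$ serve as the core of the open gadget.

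We impose the constraints of both gadgets on all $k$ rooms, and $\sum_ra_r=0$. With $\Lambda=2/\eta$, we also impose

$$\|a_r\|_\infty\le b_j(r),\qquad\sigma_r\le\Lambda b_j(r),\qquad t_r\le\Lambda\bar t\,b_j(r),\tag{9}$$

for all selectors and all $t$-variables. For stationary $b$, the last two bounds are slack on the support of $b_j$, and $z_r=0$ outside it.

Altogether, the constraints say that $z_r\in b_j(r)P$ and $\sum_rz_r=\bar z$, for a polytope $P$ with $\bar z$ in its interior. We keep $\mu$ small enough that $\|\hat a_r\|_\infty\le2b_j(r)$. Then $z_r^o=b_j(r)\bar z^o$ is feasible for every feasible $(a,z^c)$. We call this choice *resetting* the open gadget.

Let $C(z^c;f)$ be the objective of the closed gadget, and write $\lambda\cdot x$ for the field obtained by applying $\lambda$ to each column of $x$. The module's objective is

$$F_j=\frac12\sum_r\langle\hat a_r,J\hat a_r\rangle+\mu\Big[C(z^c;\lambda^b\!\cdot b)+\tau'\|z^c\|_2^2\Big]+\omega\,S(z^o;\lambda^c\!\cdot z^c).\tag{10}$$

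**Lemma 5.2.** *The parameters can be chosen so that the following holds whenever $b$ is stationary for $O$ and $z$ is stationary for the module given $b$.*

*(a) If $j$ is split, one of the gadgets reveals a solution.*

*(b) If $b$ is uniform, either one of the gadgets reveals a solution, or every inequality has at least half the slack that it has at $z_r=\bar z/k$.*

*Proof.* Consider the objective $\frac12\sum_r\langle a_r,Ja_r\rangle$ under the constraints on $a$. It separates into definite programs, one per coordinate. Its stationary points $a^*$ are thus finitely many and have polynomial length, as in Lemma 3.1(b). We choose the parameters in this order:

1. Let $(\lambda^b,\lambda^a)$ separate all possible columns $(b(r),a_r^*)$.
2. Take $\tau'>0$ small.
3. Let $\lambda^c$ separate the columns of all stationary points of $C(\cdot\,;0)+\tau'\|\cdot\|_2^2$ on $R=[k]$. Lemma 3.1(b) makes this possible.
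4. Take $\mu$ small, and then $\omega/\mu$ small.

Compare with points that change $a$, keep $z^c$, and reset the open gadget. This shows that $a$ is approximately stationary for the program above, with error proportional to $\mu+\omega$. By Lemma 3.1(a), it is as close as we wish to some $a^*$.

Next, compare with points that change $z^c$, keep $a$, and reset the open gadget. The derivative of the first term of (10) in $\Delta_r$ is $\mu D\langle\lambda^a,\hat a_r\rangle$. After dividing by $\mu$, we find that $z^c$ is approximately stationary on $R=\mathrm{supp}(b_j)$ for
$$C(\cdot\,;f^*)+\tau'\|\cdot\|_2^2,\qquad f^*=\lambda^b\!\cdot b+\lambda^a\!\cdot a^*.$$
Our last choice makes the error as small as we wish.

Suppose that $j$ is split, or that $b$ is uniform and $a^*\ne0$. Then two rooms of $R$ have different columns $(b(r),a_r^*)$, so $f^*$ varies by at least 2. The encoding length of $f^*$ was bounded before $\tau'$ was chosen. Lemma 3.1(a) therefore puts $z^c$ close to a stationary point of $C(\cdot\,;f^*)$, and Theorem 4.1 applies. In particular, this proves (a).

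It remains to treat uniform $b$ with $a^*=0$. Now $f^*$ is constant, so it does not affect stationarity. Hence $z^c$ is close to one of the stationary points in our third choice. There are two cases.

*That point has two different columns.* Then the field $f=\lambda^c\cdot z^c$ varies by at least 1. Since $a$ is close to zero, all bounds in (9) are slack. With $z^c$ fixed, $\hat a$ is a translate of $a$. Thus $z^o$ and its core form an exact stationary point of the open gadget, and Theorem 4.1 applies.

*That point has equal columns.* Then $z^c$ is close to its uniform value, and $\max f-\min f$ is as small as we wish. Let $Q$ be the positive definite form subtracted in (3). Its gradient at the uniform point is the same in every room. Comparing with the reset point therefore gives
$$Q\big((z_r^o-\bar z^o/k)_r\big)\le D(\max f-\min f).$$
So all of $z$ is as close as we wish to the uniform point. The coefficients of the constraints are bounded above, and their slacks at that point are bounded below, independently of $\mu$ and $\omega$. This proves (b). $\square$

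### 5.3 From Modules to Agents

Write $P=\{z:1+\langle c_\ell,z-\bar z\rangle\ge0\text{ for }\ell\in[N]\}$. Since $P$ is bounded, the map $z\mapsto(\langle c_\ell,z\rangle)_\ell$ is injective. Also, by linear programming duality, there are weights $\theta_\ell>0$ that sum to one and satisfy $\sum_\ell\theta_\ell c_\ell=0$. Fix a complement $E$ of the map's image inside $\theta^\perp$.

Replace each outer agent $j$ by $N$ agents $(j,\ell)$. In every room, their probabilities have unique linear coordinates $(b_j(r),z_{j,r},e_{j,r})$, with $e_{j,r}\in E$, defined by

$$\varphi_{j,\ell}(r)=b_j(r)+\langle c_\ell,\,z_{j,r}-b_j(r)\bar z\rangle+(e_{j,r})_\ell.\tag{11}$$

Here $b_j=\sum_\ell\theta_\ell\varphi_{j,\ell}$ is a distribution, and $\sum_rz_{j,r}=\bar z$. When $e=0$, nonnegativity of the probabilities is exactly the module constraint $z_{j,r}\in b_j(r)P$.

Consider the potential

$$\Psi=\frac{H_2}{2}\sum_rb(r)^\top O\,b(r)-H_1\|e\|_2^2+\sum_jF_j,\tag{12}$$

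where $H_1$ and then $H_2$ are large. It applies one quadratic form to every column $\varphi(r)$. The coefficient of $\varphi_{j,\ell}(r)^2$ is $H_2\tau\theta_\ell^2/2$ plus a term independent of $H_2$, so it is positive. Lemma 3.2 turns $\Psi$ into a symmetric ASHG.

There is no circularity when $k=n$. For a source instance of length $\ell_0$, we first choose $\varepsilon$ so that any revealed solution yields an exact one through Lemma 3.1(a), for every $k\le2^{\ell_0}$. This fixes the functions $L^\pm$ and hence $n=\mathrm{poly}(\ell_0)$. By padding, we may assume $k\le2^{\ell_0}$. All remaining parameters affect only the valuations.

### 5.4 Analysis of the Reduction

**Theorem 5.1.** *For $k=n$, and for every fixed $k\ge2$, computing a non-uniform NS strategy of a symmetric ASHG is CLS-hard and belongs to PLS.*

*Proof.* A pure local maximum of the potential is a non-uniform NS strategy, which gives membership.

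For hardness, take any non-uniform NS strategy of our game. We may assume that one of its entries is zero. Indeed, if all are positive, every agent is indifferent among all rooms. This remains true as we move along the ray from the uniform strategy until an entry vanishes. Lemma 3.2 now gives a stationary point $\varphi$ of $\Psi$ with a zero entry. Let $(b,z,e)$ be its coordinates.

First, compare with strategies in which all agents $(j,\ell)$ play a common distribution $b_j'$. This shows that $b$ is approximately stationary for $O$, with error proportional to $1/H_2$. It is thus as close as we wish to a stationary $b^*$.

Next, keep $b$, set $e_j=0$, and replace $z_j$ by any feasible point $z_j'$ of the module. This gives
$$2H_1\|e_j\|_2^2+\langle\nabla_{z_j}F_j,\,z_j'-z_j\rangle\le0.$$
Hence $e_j$ is as small as we wish, and $z_j$ is approximately stationary for the module given $b$. By Hoffman's bound, the module's polytope is Lipschitz in $b$, so the same holds given $b^*$. Lemma 3.1(a) puts $z_j$ as close as we wish to a stationary point $z_j^*$ of the module given $b^*$.

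We distinguish three cases.

1. Some outer agent is split in $b^*$. Her module reveals a solution by Lemma 5.2(a).
2. No agent is split and $b^*$ is non-uniform. Assigning each vertex to the anchor with the nearer strategy gives a locally maximal cut by Lemma 5.1.
3. The strategy $b^*$ is uniform. If no module revealed a solution, Lemma 5.2(b) and (11) would make every probability at $(b^*,z^*,0)$ at least $1/(2k)$. This contradicts the zero entry of the nearby point $\varphi$.

The decoder computes the cut and all ratios $y_r/(\omega\sigma_r^+)$ from $\varphi$. Since $H_1$ and $H_2$ were chosen last, using $\varphi$ in place of $(b^*,z^*,0)$ leaves the cut in case 2 unchanged and moves a revealing ratio by at most $\varepsilon$. One of these polynomially many candidates yields an exact stationary point of $q$, which can be verified. $\square$

## 6 A Matching Upper Bound

Without symmetry, a non-uniform NS strategy may not exist. If $n=2$ and $d_{1,2}=-d_{2,1}=1$, the utilities sum to zero, so Remark 1 rules one out. A sign condition restores existence. For a nonsingular symmetric matrix, it says that the number of positive eigenvalues is odd.

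**Theorem 6.1.** *Every ASHG with $\det(-W)\le0$ has a non-uniform NS strategy, and computing one is in PPAD. For symmetric ASHGs with $\det(-W)\le0$, the problem is CLS-complete.*

*Proof.* For $x\in X=[-1,k-1]^n$, let agent $i$ choose room 1 with probability $(1+x_i)/k$ and spread the rest evenly. This strategy is NS exactly when $Wx\in\mathcal N_X(x)$, and it is uniform exactly when $x=0$. If $W$ is singular, a small kernel vector suffices. Assume that $\det(-W)<0$.

Let $\Pi$ be the projection onto $X$, and let $\Theta(z)=z-\Pi(z)-W\Pi(z)$. Each zero of $\Theta$ gives a solution $\Pi(z)$. The map is piecewise affine, and $\Theta(z)-z$ is bounded.

With a symbolic infinitesimal $\epsilon$, the solutions of
$$\Theta(z)=t\mathbf 1+(\epsilon,\dots,\epsilon^n),\qquad t\ge0,$$
form paths and cycles. They can be followed by pivoting, and oriented so that $t$ decreases in cells of positive Jacobian determinant and increases in cells of negative determinant (Eaves and Scarf 1976).

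There is exactly one unbounded ray. It lies in the cell where all $z_i\ge k-1$, whose Jacobian is the identity, so it is a source. The endpoint near the origin has Jacobian $-W$, so it is also a source. Any other endpoint lies outside the central cell, and its limit as $\epsilon\to0$ gives a nonzero solution. Finding another endpoint, given two sources, is in PPAD (Goldberg and Hollender 2021). With Theorem 5.1, the symmetric problem lies in $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$.

For hardness, choose the parameters of Section 5 to work for both values of $\chi$. Use $\hat a$ in place of $a$ as coordinates in (12). In each module, the first coordinate of $\hat a$ appears only as a square with coefficient $\chi/2$. Changing $\chi$ in one module therefore reverses the sign of the determinant, unless it is zero. Cloning only adds a negative definite block. One of the two games thus has $\det(-W)\le0$, and the reduction outputs it. $\square$

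### 6.1 Discussion: Stability, Accuracy and Learning

Hardness also holds for approximate stability when the accuracy is given in binary.

**Corollary 6.1.** *Given a symmetric ASHG and $\varepsilon\in(0,1/8]$, it is CLS-hard to compute an $\varepsilon$-NS strategy at $\ell_\infty$-distance at least $\varepsilon^{1/3}$ from the uniform one.*

*Proof.* Such a strategy is $n\varepsilon$-stationary for the potential. For a small enough $\varepsilon=2^{-\mathrm{poly}}$, Lemma 3.1(a) yields an NS strategy within distance $\Gamma\sqrt{n\varepsilon}<\varepsilon^{1/3}$ of it. That strategy is non-uniform. $\square$

On the other hand, $O(n^2/\varepsilon)$ deviations, each gaining more than $\varepsilon$, always produce an $\varepsilon$-NS partition. Time polynomial in $1/\varepsilon$ is therefore achievable, whereas time polynomial in $\log(1/\varepsilon)$ would make CLS tractable.

The same limit applies to learning, because bandit feedback can be simulated from known valuations. Suppose learners reached such strategies with constant probability, in total time polynomial in the game's encoding length and $\log(1/\varepsilon)$. Then all of CLS would have randomized polynomial-time algorithms. This holds even with communication and noiseless feedback.

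## 7 Conclusions and Future Work

Mixed strategies make Nash stability trivial in coalition formation, but excluding a single strategy restores intractability. Our results hold for every definition of meaningful stability that rules out uniform play.

The main remaining question concerns symmetric games with $\det(-W)>0$. There the path leaving the uniform strategy need not lead to another equilibrium, and we do not know whether the problem is in CLS or is PLS-complete. Our construction also uses valuations of exponentially different magnitudes, so it would be useful to identify natural classes with unrestricted weights in which meaningful mixed strategies are easier to find than stable partitions.

## A Proof of Lemma 3.1

We use two facts about rational linear systems. If a system is feasible, a point violating it by at most $\delta$ lies within $2^{\mathrm{poly}}\delta$ of a solution, where the constant depends only on the matrix (Hoffman 1952). If it is infeasible, every point violates it by at least $2^{-\mathrm{poly}}$, because the least violation is the value of a linear program.

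**(a)** Write $Z=\{z:Az\le c\}$. By the first fact, we may assume $z\in Z$, at the cost of multiplying $\gamma$ by $2^{\mathrm{poly}(\ell)}$. Duality applied to (1) gives $\pi\ge0$ with
$$A^\top\pi=\nabla F(z),\qquad\langle\pi,c-Az\rangle\le\gamma.$$
For each $i$, either $\pi_i$ or $(c-Az)_i$ is at most $\sqrt\gamma$. Require that quantity to be zero. Together with $Az\le c$, $\pi\ge0$ and $A^\top\pi=\nabla F(z)$, this is a linear system that $(z,\pi)$ violates by at most $\sqrt\gamma$. By the two facts, it has a nearby solution, which linear programming finds. Every solution is stationary.

**(b)** Let the columns of $U$ be a basis, of polynomial length, for the directions of a face. A stationary point in the relative interior of that face solves a linear system with matrix $U^\top(\nabla^2F+2\tau I)U$. Its determinant is a nonzero polynomial in $\tau$ whose coefficients have polynomial length, so it has no root in $(0,1/\Gamma]$. Each face therefore contributes at most one point, and Cramer's rule bounds its length. $\square$

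## B Proof of Lemma 4.1

Write $g(y)=\min_x[c(x)+\beta\|y-x\|_1]$. A minimizer satisfies $\|\nabla c(x)\|_\infty\le\beta$, so we may restrict $x$ to a fixed box. By an $LDL^\top$ decomposition, $c$ is an affine function plus a positive combination of squares of rational linear forms. Scale each form so that its value $x_0$ lies in $[-1,1]$.

For each square, introduce variables $x_1,\dots,x_d$ with
$$|x_{i-1}|\le x_i+2^{-i}\le2^{1-i}.$$
Replace $x_0^2$ by the affine expression
$$\sum_{i=1}^d\big[(x_i+2^{-i})^2-x_i^2\big].$$
This is at least $x_0^2-x_d^2\ge x_0^2-4^{-d}$. When all lower bounds are tight, it is at most $x_0^2$. Also replace each $|y_i-x_i|$ by a variable that bounds it from above.

For polynomial $d$, we obtain a linear program in variables $v$ whose value is within $\varepsilon^2$ of $g(y)$ for every $y$. The variables bounding $|y_i-x_i|$ are nonnegative with cost $\beta\ge1$, and all other variables are bounded. After adding a constant $c_0$, the objective is thus at least $\|v\|_\infty$ at every feasible point.

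The dual feasible region does not depend on $y$, and its vertices have $\ell_1$-norm at most some $\Gamma'=2^{\mathrm{poly}}$. Hence the value is unchanged if we drop the constraints and add $\Gamma'$ times their largest violation to the objective. Taking the maximum with $\|v\|_\infty$ also preserves the value. The result is a maximum of affine forms in $(y,v)$, and multiplying their constant terms by $s$ gives $L$. $\square$
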